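\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\av}{\overline{\operatorname{av}}\,}
\newcommand{\dr}{\operatorname{dr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Probabilistic Surface Optimization Reaches Its Balance State:\\
An Exact Criterion for Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Densities and density ratios are often learned by pushing a model up at samples of one distribution and down at samples of another. The main theorem of Kopitkov and Indelman on this scheme, Probabilistic Surface Optimization (PSO), identifies the minimizer of its loss as a pointwise balance of the two forces. That theorem does not say whether training finds the minimizer: the loss may be non-convex, and the minimizer may be infinite or lie outside the model space. We settle this question for stochastic gradient descent over a smooth universal kernel with bounded Lipschitz force magnitudes. In log-density and log-ratio estimation, the iterates converge on average to the balance state, almost surely and for all pairs of distributions, if and only if both restoring magnitudes have divergent tail integrals. No convexity, realizability or common support is assumed. A further growth condition gives convergence of the last iterate. When a tail integral is finite, we construct densities for which the surface escapes to infinity on the whole mutual support, although its target there is a constant. This happens for every smooth universal kernel, and for losses that meet all conditions of the original theorem.
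\end{abstract}

\section{Introduction}

Many problems of probabilistic inference reduce to learning a function of the ratio between two densities from their samples. Noise contrastive estimation (NCE) \citep{gutmann}, the training of adversarial critics and class-probability estimation are all of this kind. Many losses are available for the task, and it matters which of them can be trusted to produce the intended function.

\citet{pso} organized these losses into one family, \emph{Probabilistic Surface Optimization} (PSO). A model $f$ is pushed up at samples of $\PP^U$ with magnitude $M^U$, and down at samples of $\PP^D$ with magnitude $M^D$. Their main result, the Variational Characterization (Theorem~1 there), describes the minimizer $f^*$ of the resulting functional. On the mutual support it obeys the \emph{balance state} $\PP^U M^U=\PP^D M^D$. Outside it, for positive magnitudes, $f^*=\pm\infty$. Under their sufficient conditions $f^*$ depends only on the ratio $M^D/M^U$, so pairs with equal ratios are regarded as having the same convergence.

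In this paper we strengthen that result from a statement about the minimizer to a statement about the training algorithm, and we obtain a condition that is necessary as well as sufficient. We work with one of the two model classes of \citet{pso}, a reproducing kernel Hilbert space (RKHS). The ratio of the magnitudes determines the target, while the condition
\begin{equation}
\int_0^\infty M^D(s)\,ds=\int_0^\infty M^U(-s)\,ds=\infty \tag{T}\label{T}
\end{equation}
determines whether the target is always reached.

Our contributions are the following.
\begin{enumerate}[(a)]
\item We prove that under \eqref{T} the stochastic PSO algorithm converges on average to $f^*$, without convexity and without assuming that $f^*$ belongs to the RKHS. For logarithmic targets this holds for arbitrary distributions, inside and outside the mutual support.
\item Under additional assumptions we prove convergence of the last iterate, and a rate with the exponent known for least squares.
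\item We prove that \eqref{T} is necessary for every smooth universal kernel, all batch sizes and every Robbins--Monro step sequence.
\item We show that for other targets a divergence outside the mutual support can spread into it, even under \eqref{T}.
\item We classify PSO instances. Two losses proposed by \citet{pso} turn out to be inconsistent under kernel training.
\end{enumerate}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:conv} proves convergence, Section~\ref{sec:inst} treats particular instances, and Section~\ref{sec:concl} concludes. The divergence proofs are in the appendices.

\section{Related work}\label{sec:rel}

\subsection{Minimizers of Estimation Losses}

Which losses have a prescribed function of the density ratio as their minimizer is well understood through proper composite losses \citep{reid,menon}. \citet{zellinger} characterizes the losses whose excess risk is a given Bregman divergence. Statistical guarantees in this literature typically concern a global empirical minimizer. Examples are the consistency theorem of \citet[Section~7.1]{pso}, for a compact parameter set that realizes $f^*$, and the RKHS rates of \citet{zkp} for convex self-concordant losses. \citet[Section~7.4]{pso} note that an injective kernel operator turns every stationary point into a balance state. \citet{franceschi} study the kernel gradient flow of a critic for general losses. Our counterexamples show that having the correct minimizer, and no other stationary point, is not enough for convergence.

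\subsection{Kernel Gradient Descent with Convex Losses}

For convex losses the iterates can be compared with an arbitrary reference function \citep{zhang}. This leads to consistency and rates in an RKHS \citep{yingpontil,lin} and to consistency of wide networks under the logistic loss \citep{ji}. \citet{lei18} prove almost sure convergence of the risk when a minimizer exists in the RKHS. We claim no novelty for convex pairs, and we borrow the idea of a reference function from these works.

\subsection{Non-convex Losses}

For non-convex losses in an RKHS, \citet{lei20} show that the risk has an almost sure limit and that the gradient vanishes in mean. They identify the limit with the minimum under a Polyak--\L{}ojasiewicz inequality. Global convergence is also known when a minimizer exists and the negative gradient always correlates with the direction towards it \citep{bottou,zhou}. In our setting that argument needs $f^*$ to lie in the RKHS.

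The closest proof technique is that of \citet{frei}, who build on \citet{kakade}. They track the distance to a reference vector for a single neuron with square loss, using a lower bound on the activation slope over a fixed bounded range. Such a range is not available here, since the reference functions must be allowed to have unbounded norms. \citet{guo} obtain optimal kernel rates for non-convex robust regression by letting a scale parameter grow with the sample size, so that the loss approaches least squares. Our loss stays fixed.

On the negative side, \citet{auer} show that a bounded loss can give a single neuron exponentially many local minima. A universal kernel removes all spurious stationary points, and the failure we exhibit is an escape to infinity.

\section{PSO Dynamics}\label{sec:main}

\subsection{Formulation}

Let $\PP^U,\PP^D$ be probability measures on a Borel set $\XX\subseteq\RR^n$. Put $\mu=(\PP^U+\PP^D)/2$ and let $p^U,p^D$ be their densities with respect to $\mu$, so that $p^U+p^D=2$. The mutual support is $\{p^Up^D>0\}$.

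Let $g$ be a continuous positive semidefinite kernel with $g(X,X)\le1$. Denote its RKHS by $(\HH,\|\cdot\|)$ and its feature map by $\phi(X)=g(X,\cdot)$. We call $g$ \emph{universal} if $\HH$ is dense in $L^1$ of every Borel probability measure on $\XX$. We call it \emph{smooth} if $\phi$ is continuously Fr\'echet differentiable on some open ball in $\XX$. The Gaussian kernel on a set with nonempty interior has both properties \citep[Chapter~4]{steinwart}.

A pair $M^U,M^D:\RR\to(0,1]$ is \emph{admissible} if both functions are $\Lambda$-Lipschitz for some $\Lambda$, and $R=M^D/M^U$ is an increasing bijection from $\RR$ onto $(0,\infty)$. These are the sufficient conditions of \citet[Section~4.1.2]{pso} with convergence interval $\RR$, together with boundedness and Lipschitz continuity. An upper bound other than $1$ can be absorbed into the step sizes. With $T=R^{-1}$, $T(0)=-\infty$ and $T(\infty)=\infty$, the minimizer given by the Variational Characterization is
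\[
f^*(X)=T\big(p^U(X)/p^D(X)\big)\in[-\infty,\infty].
\]
Log-ratio estimation has $R(s)=e^s$. So does log-density estimation, once the model is written as $f$ plus the known log-density of $\PP^D$.

The PSO algorithm over $\HH$ starts at $f_0=0$ and sets $f_{t+1}=f_t+\delta_tv_t$, where
\begin{equation}\label{alg}
v_t=\frac1{N^U}\sum_{i=1}^{N^U}M^U\big(f_t(X_i^U)\big)\phi(X_i^U)
-\frac1{N^D}\sum_{i=1}^{N^D}M^D\big(f_t(X_i^D)\big)\phi(X_i^D).
\end{equation}
Every iteration uses fresh independent samples $X_i^U\sim\PP^U$ and $X_i^D\sim\PP^D$. The batch sizes $N^U,N^D\ge1$ are arbitrary. Except in Proposition~\ref{prop:rate}, the steps are any fixed positive numbers with
\[
\sum_t\delta_t=\infty,\qquad \sum_t\delta_t^2<\infty .
\]
We write $\E_t$ for expectation given the samples of iterations $0,\dots,t-1$, and define
\[
\tau_t=\sum_{j<t}\delta_j,\qquad
\av y_t=\limsup_{t\to\infty}\frac1{\tau_t}\sum_{j<t}\delta_jy_j,\qquad
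d(f,f^*)=\int|\tanh f-\tanh f^*|\,d\mu .
\]
The distance $d$ metrizes convergence in $\mu$-measure of $[-\infty,\infty]$-valued functions. We say that $f_t$ \emph{converges on average} to $f^*$ if $\av d(f_t,f^*)=0$. In that case the estimator $\operatorname{artanh}\big(\tau_t^{-1}\sum_{j<t}\delta_j\tanh f_j\big)$ converges to $f^*$ in measure, by the triangle inequality.

\subsection{Main Result}

Condition \eqref{T} concerns the magnitudes that pull a distant surface back. We also need a condition on those that push it further out:
\begin{equation}
I:=\int_0^\infty\bar M(s)\,ds<\infty,\qquad
\bar M(s)=\sup_{u\ge s}\max\{M^U(u),M^D(-u)\}. \tag{E}\label{E}
\end{equation}
\emph{Every admissible pair with $R(s)=e^s$ satisfies} \eqref{E}, because then $\bar M(s)\le e^{-s}$. For the last iterate we use the following growth condition: for some $C$ and all $s\ge0$,
\begin{equation}
\int_0^sM^D(u)\,du\le C\big(1+sM^D(s)\big),\qquad
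\int_0^sM^U(-u)\,du\le C\big(1+sM^U(-s)\big). \tag{G}\label{G}
\end{equation}

\begin{theorem}[Dynamical Characterization]\label{thm:main}
Let $\{M^U,M^D\}$ be admissible and let $g$ be universal.
\begin{enumerate}
\item \underline{Convergence}: Assume \eqref{T}. If $f^*$ is bounded, then almost surely $f_t$ converges on average to $f^*$. Under \eqref{E} this holds for all $\PP^U,\PP^D$.
\item \underline{Last iterate}: If \eqref{G} also holds, then in both cases of part 1, $d(f_t,f^*)\to0$ almost surely.
\item \underline{Divergence}: Assume that \eqref{T} fails and $g$ is smooth, and let $\eta\in(0,1)$. There are $\PP^U,\PP^D$ and a set $S$ with $\mu(S)>0$, on which $f^*$ is a finite constant, such that
\[
\Pr\big(|f_t(X)|\to\infty\text{ for every }X\in S\big)\ge1-\eta .
\]
\begin{enumerate}[(a)]
\item The distributions can be chosen so that $f^*$ is bounded.
\item Under \eqref{E}, they can instead be chosen to have Lebesgue densities, with $S$ the whole mutual support and $\mu(S)\ge1/2$.
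\end{enumerate}
\end{enumerate}
\end{theorem}

Hence, for any one smooth universal kernel, \eqref{T} is equivalent to almost sure convergence on average for all bounded targets. For logarithmic targets it is equivalent to such convergence for all pairs of distributions. The tails of the magnitudes need not be monotone.

\subsection{Force Perspective}

Two mechanisms lie behind convergence. First, the forces cannot keep doing work against the distance to $f^*$, so at most points and most times they are weak. Weak forces mean that the surface is either near $f^*$ or far out in a tail. Second, the loss stays bounded during training. Under \eqref{T}, moving a set of positive measure to infinity, away from its target, costs infinite energy. Only the first possibility remains.

Without \eqref{T} such an excursion has finite cost. We pay for it with data placed at infinitely many scales around one point. A smooth kernel fits each fine scale by tilting the surface, and the tilt lifts all coarser scales. The masses can be chosen so that the tilting force always exceeds the restoring force.

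\section{Convergence to the Balance State}\label{sec:conv}

\subsection{General Force Fields}

We prove a more general statement, in which the magnitudes in \eqref{alg} may depend on $X$ and change sign. Let $M^U,M^D:\XX\times\RR\to[-1,1]$ be measurable and $\Lambda$-Lipschitz in the second argument. The total force
\[
F(X,s)=p^U(X)M^U(X,s)-p^D(X)M^D(X,s)
\]
satisfies $|F|\le2$ and is $2\Lambda$-Lipschitz in $s$. For $s,K\ge0$ put
\[
\bar F(X,s)=\sup_{u\ge s}\max\{F(X,u),-F(X,-u),0\},\qquad
A_K(X)=\int_K^\infty\bar F(X,s)\,ds .
\]

\begin{theorem}[Force-Focused Convergence]\label{thm:gen}
Let $\HH$ be dense in $L^1(\mu)$ and let $f^*:\XX\to[-\infty,\infty]$ be measurable. Assume:
\begin{enumerate}
\item For almost every $X$, $F(X,s)>0$ when $s<f^*(X)$, and $F(X,s)<0$ when $s>f^*(X)$.
\item $A_0\in L^1(\mu)$.
\item For almost every $X$, $\int_0^\infty F(X,s)\,ds=-\infty$ if $f^*(X)<\infty$, and $\int_{-\infty}^0F(X,s)\,ds=\infty$ if $f^*(X)>-\infty$.
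\end{enumerate}
Then $\av d(f_t,f^*)=0$ almost surely. Further, define
\[
\ell(X,s)=\int_s^{f^*(X)}F(X,u)\,du,\qquad D(f)=\int\ell(X,f(X))\,d\mu .
\]
If there are $C'>0$ and a non-negative $A'\in L^1(\mu)$ with
\begin{equation}\label{growth}
\ell(X,s)\le C'|sF(X,s)|+A'(X)\quad\text{for all }s\text{ and almost every }X,
\end{equation}
then almost surely $D(f_t)\to0$ and $d(f_t,f^*)\to0$.
\end{theorem}

Where $p^D=0$ we have $F=2M^U$. So assumption 1 includes cases 2(a), 2(b) and 2(d) of the Variational Characterization, which are the disjoint-support cases in which it specifies a minimizer. The quantity $D(f)$ is the excess of the PSO functional over its infimum.

We discard the null set on which an assumption fails or $A_0=\infty$, and often suppress $X$. Then $\ell(X,0)\le A_0(X)$ and $\partial_s\ell=-F$. The function $\ell(X,\cdot)$ is positive away from $f^*(X)$, is monotone on each side of it, and tends to $0$ as $s\to f^*(X)$. Also,
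\[
\|v_t\|\le2,\qquad \E_tv_t=V(f_t),\qquad V(f):=\int F(X,f(X))\phi(X)\,d\mu ,
\]
and $\ip{V(f)}{h}=\int F(X,f)\,h\,d\mu$ for $h\in\HH$.

\subsection{Energy and Work}

The first lemma is the standard descent estimate; compare \citet{lei20}.

\begin{lemma}[Energy]\label{lem:energy}
Almost surely $D(f_t)$ converges to a finite limit.
\end{lemma}

\begin{proof}
We have $\ell(X,s+u)\le\ell(X,s)-F(X,s)u+\Lambda u^2$ and $|v_t(X)|\le2$. Hence
\[
\E_tD(f_{t+1})\le D(f_t)-\delta_t\|V(f_t)\|^2+4\Lambda\delta_t^2 .
\]
Since $D(0)<\infty$, the process $D(f_t)+4\Lambda\sum_{j\ge t}\delta_j^2$ is a non-negative supermartingale, and so it converges.
\end{proof}

Let $f^K$ be $f^*$ clipped to $[-K,K]$, and put
\[
Q_K(f)=\int|F(X,f)|\,|f-f^K|\,d\mu,\qquad a_K=\int A_K\,d\mu .
\]
By dominated convergence, $a_K\to0$ as $K\to\infty$.

\begin{lemma}[Work]\label{lem:work}
Almost surely, $\av Q_K(f_t)\le2a_K$ for every integer $K\ge1$.
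\end{lemma}

\begin{proof}
We first check that $F(X,s)(s-f^K)\le A_K$ for all $s$. If $|f^*|\le K$, the left side is non-positive. If $f^*>K$, it is positive only for $K<s<f^*$, and there it is at most $\int_K^s\bar F(X,u)\,du$. The case $f^*<-K$ is symmetric. It follows that
\[
F(X,s)(s-f^K)\le2A_K-|F(X,s)|\,|s-f^K| .
\]
Fix $h\in\HH$ and put $c_h=2a_K+2\|h-f^K\|_{L^1(\mu)}$. Integration gives $\ip{V(f)}{f-h}\le c_h-Q_K(f)$. With the martingale differences $Y_t=\delta_t\ip{v_t-V(f_t)}{f_t-h}$ we obtain
\begin{equation}\label{dist}
\|f_{t+1}-h\|^2\le\|f_t-h\|^2+2\delta_t\big(c_h-Q_K(f_t)\big)+2Y_t+4\delta_t^2 .
\end{equation}
Taking expectations gives $\E\|f_t-h\|^2=O(1+\tau_t)$. Since $\E Y_t^2\le16\delta_t^2\,\E\|f_t-h\|^2$, the martingale series $\sum_tY_t/(1+\tau_{t+1})$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma, $\tau_t^{-1}\sum_{j<t}Y_j\to0$.

Summing \eqref{dist} and dividing by $2\tau_t$ now yields $\av Q_K(f_t)\le c_h$ almost surely. Apply this to a sequence of functions $h$ that tends to $f^K$ in $L^1(\mu)$.
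\end{proof}

Put $\rho(X,s)=|\tanh s-\tanh f^*(X)|$ and $Q(f)=\int|F(X,f)|\,\rho(X,f)\,d\mu$. The next lemma is the only place where assumption 3 is used.

\begin{lemma}[Confinement]\label{lem:conf}
For all $L,\varepsilon>0$ there is $\gamma>0$ such that every $f\in\HH$ with $D(f)\le L$ and $Q(f)<\gamma$ has $d(f,f^*)<\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $h_j\in\HH$ with $D(h_j)\le L$, $Q(h_j)\to0$ and $d(h_j,f^*)\ge\varepsilon$. Passing to a subsequence, we may assume that $|F(X,h_j)|\rho(X,h_j)\to0$ almost everywhere. For $B,\theta>0$ consider the closed set
\[
\Gamma_X=\{s\in\RR:\ \rho(X,s)\ge\theta,\ \ell(X,s)\le B\}.
\]
At either end of $\RR$ we have $\rho\to0$ if that end is $f^*(X)$, and $\ell\to\infty$ otherwise. Thus $\Gamma_X$ is compact. The continuous function $|F|\rho$ is positive on it, and hence bounded away from zero. So for almost every $X$ we eventually have $h_j(X)\notin\Gamma_X$. By Markov's inequality,
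\[
\limsup_j\mu\{\rho(X,h_j)\ge\theta\}\le\limsup_j\mu\{\ell(X,h_j)>B\}\le L/B .
\]
Since $B$ and $\theta$ are arbitrary and $\rho\le2$, we get $d(h_j,f^*)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We have $\rho(X,s)\le|s-f^K|+1-\tanh K$, so $Q\le Q_K+2(1-\tanh K)$. Letting $K\to\infty$ in Lemma~\ref{lem:work} gives $\av Q(f_t)=0$.

Fix a trajectory on which Lemmas~\ref{lem:energy} and~\ref{lem:work} hold, and take $L>\sup_tD(f_t)$. For every $\varepsilon>0$, Lemma~\ref{lem:conf} gives $\gamma>0$ with $d(f_t,f^*)\le\varepsilon+2Q(f_t)/\gamma$ for all $t$. Hence $\av d(f_t,f^*)=0$.

Now assume \eqref{growth} and fix $K$. For every $j\ge1$ we have $\av[Q_K(f_t)+j\,d(f_t,f^*)]\le2a_K$. So there is $t_j\ge j$ at which the bracket is at most $2a_K+1/j$. In particular $f_{t_j}\to f^*$ in measure, and hence $\ell(X,f_{t_j})\to0$ in measure. From $|sF|\le|F||s-f^K|+2K$ and \eqref{growth} we get
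\[
D(f)\le C'Q_K(f)+\int\min\{\ell(X,f),\,2C'K+A'\}\,d\mu .
\]
Along $f_{t_j}$ the integral tends to zero by dominated convergence. Thus $\lim_tD(f_t)\le2C'a_K$. As $K$ is arbitrary, $D(f_t)\to0$.

Finally, every subsequence has a further subsequence along which $\ell(X,f_t(X))\to0$ almost everywhere. By the shape of $\ell(X,\cdot)$ this forces $f_t(X)\to f^*(X)$. Therefore $d(f_t,f^*)\to0$.
\end{proof}

\subsection{Admissible Magnitudes}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Here $F=M^U(s)\,(p^U-p^DR(s))$, which gives assumption 1 of Theorem~\ref{thm:gen}. If $|f^*|\le K$, then $A_0\le2K$. Under \eqref{E} we have $\bar F\le2\bar M$ and $A_0\le2I$. This gives assumption 2.

If $f^*(X)<\infty$, then $p^D>0$ and
\begin{equation}\label{half}
F(X,s)\le-\tfrac12p^DM^D(s)\qquad\text{whenever }R(s)\ge2p^U/p^D .
\end{equation}
So \eqref{T} gives the first half of assumption 3, and the second half is symmetric. Part 1 follows.

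For part 2 we verify \eqref{growth} for $s\ge0$; the case $s\le0$ is symmetric. By \eqref{G},
\[
\ell(X,s)\le A_0+p^D\int_0^sM^D(u)\,du\le A_0+2C+C\,s\,p^DM^D(s).
\]
Under \eqref{E}, since $\bar M$ is non-increasing, $s\,p^DM^D(s)\le s|F|+2s\bar M(s)\le s|F|+2I$. If instead $f^*$ is bounded, then \eqref{half} holds for all $s\ge s_1$, with $s_1\ge0$ independent of $X$. Then $s\,p^DM^D(s)\le2s|F|+2s_1$. In both cases \eqref{growth} holds.
\end{proof}

\subsection{Rate of Convergence}

Let $G$ be the integral operator of $g$ on $L^2(\mu)$.

\begin{proposition}[Rate]\label{prop:rate}
Let the pair be admissible, with $R(s)=e^s$ and
\[
\liminf_{s\to\infty}\,s\min\{M^D(s),M^U(-s)\}>0 .
\]
Suppose that $f^*$ is bounded and $f^*=G^\kappa w$ for some $w\in L^2(\mu)$ and $0<\kappa\le1/2$. If $t$ iterations are run with the constant step $\delta=t^{-2\kappa/(2\kappa+1)}$, then
\[
\frac1t\sum_{j<t}\E\int\min\{1,(f_j-f^*)^2\}\,d\mu=O\big(t^{-2\kappa/(2\kappa+1)}\big).
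\]
\end{proposition}

\begin{proof}
Let $Q_\infty(f)=\int|F(X,f)||f-f^*|\,d\mu$. Since $|F(X,s)|\le2\Lambda|s-f^*|$, every $h\in\HH$ satisfies
\[
|F|\,|f^*-h|\le\frac{F^2}{4\Lambda}+\Lambda(f^*-h)^2\le\tfrac12|F|\,|s-f^*|+\Lambda(f^*-h)^2 .
\]
Hence $\ip{V(f)}{f-h}\le-\frac12Q_\infty(f)+\Lambda\|f^*-h\|_{L^2}^2$. Expanding $\|f_{j+1}-h\|^2$ and summing gives
\[
\frac1t\sum_{j<t}\E Q_\infty(f_j)\le2\Lambda\|f^*-h\|_{L^2}^2+\frac{\|h\|^2}{t\delta}+4\delta .
\]
Take $\lambda=1/(t\delta)$ and $h=G(G+\lambda)^{-1}f^*$. The spectral theorem and the identity $\|Gu\|=\|G^{1/2}u\|_{L^2}$ give $\|f^*-h\|_{L^2}\le\lambda^\kappa\|w\|_{L^2}$ and $\|h\|\le\lambda^{\kappa-1/2}\|w\|_{L^2}$. As $\lambda^{2\kappa}=\delta$, the right side is $O(\delta)$.

It remains to bound $Q_\infty$ from below. Put $u=|s-f^*|$. Then $|F|=p^DM^D(s)(1-e^{-u})$ for $s>f^*$, and $|F|=p^UM^U(s)(1-e^{-u})$ for $s<f^*$. Since $f^*$ is bounded, $p^U$ and $p^D$ are bounded away from zero. The tail assumption therefore gives constants $c,c'>0$ with
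\[
|F|\,u\ge c\,\frac{u(1-e^{-u})}{1+u}\ge c'\min\{1,u^2\}. \qedhere
\]
\end{proof}

This is the exponent that \citet{yingpontil} obtain for least squares, and \citet{guo} for a loss of growing scale. Here it holds for a fixed non-convex loss, although for a truncated error averaged over the iterations.

\section{Instances of PSO}\label{sec:inst}

Let $\sigma(s)=1/(1+e^{-s})$. Table~\ref{tab} applies Theorem~\ref{thm:main} to several pairs. Each is admissible up to a constant factor and satisfies \eqref{E}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & $M^U$ (upper sign), $M^D$ (lower sign) & Outcome\\
\midrule
NCE, logistic loss & $\sigma(\mp s)$ & last iterate converges\\
PSO-LDE, $\alpha>0$ & $\sigma(\mp\alpha s)^{1/\alpha}$ & last iterate converges\\
Damped NCE, $0<\beta<1$ & $\sigma(\mp s)(1+s^2)^{-\beta/2}$ & last iterate converges\\
Damped NCE, $\beta=1$ & same & converges on average\\
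Damped NCE, $\beta>1$ & same & can diverge\\
LDAR, $\arctan$ output & $\sigma(\mp s)(1+s^2)^{-1}$ & can diverge\\
LDTR, $\tanh$ output & $\sqrt{1\mp\tanh s}\,/\cosh^2s$ & can diverge\\
Square loss, $\tanh$ output & $(1\mp\tanh s)/\cosh^2s$ & can diverge\\
\bottomrule
\end{tabular}
\caption{Convergence holds for all distributions and all universal kernels. Divergence occurs for some pair of densities, for each smooth universal kernel. PSO-LDE, LDAR and LDTR were introduced by \citet{pso}.}
\label{tab}
\end{table}

\subsection{Pairs with Equal Ratio}

For every $\beta>0$ the damped NCE pair is non-convex, and its magnitudes vanish at both infinities. It is obtained by dividing the NCE magnitudes by a common positive function, so all these pairs have the same minimizer. Their training nevertheless changes behavior exactly at $\beta=1$. Thus a loss may give vanishing influence to badly fitted samples and remain consistent, as long as that influence is not integrable.

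\subsection{Restricted Function Range}

Suppose that a pair is defined on an interval $(s_{\min},s_{\max})$, and the model is $\chi(f)$ for an increasing diffeomorphism $\chi$ from $\RR$ onto that interval. The magnitudes that act on $f$ are $M^U(\chi(s))\chi'(s)$ and $M^D(\chi(s))\chi'(s)$. By a change of variables, \eqref{T} becomes
\[
\int^{s_{\max}}M^D(s)\,ds=\int_{s_{\min}}M^U(s)\,ds=\infty ,
\]
which does not involve $\chi$. LDAR and LDTR have bounded magnitudes on bounded intervals. So no output map that yields an admissible pair can repair them.

\subsection{Infinite Height Outside the Mutual Support}

The variational theory treats the mutual and disjoint supports separately. Theorem~\ref{thm:main} justifies this for training under \eqref{T} and \eqref{E}: the surface grows without bound on the disjoint support and still converges on the mutual one. Condition \eqref{E} cannot simply be dropped.

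\begin{proposition}[Spreading Divergence]\label{prop:spread}
There are an admissible pair satisfying \eqref{T} and \eqref{G}, and a universal kernel on a two-point space $\{X_1,X_2\}$, with the following property. For every $\eta\in(0,1)$ there are $\PP^U,\PP^D$ such that $f^*(X_2)$ is finite, yet $f_t(X_2)\to-\infty$ with probability at least $1-\eta$.
\end{proposition}

The proof is in Appendix~\ref{app:spread}.

\section{Conclusions and Future Work}\label{sec:concl}

We determined which admissible magnitudes make kernel PSO converge on average to its balance state, for all bounded targets and, in the logarithmic case, for all distributions. The criterion is divergence of the two restoring tail integrals. Convexity is not needed, and a correct minimizer does not suffice.

Several questions remain open. We do not know whether \eqref{T} alone gives convergence of the last iterate; damped NCE with $\beta=1$ is the first test case. The necessity proof uses a differentiable feature map, so a weaker condition might suffice for a rough kernel such as the Laplace kernel. Finally, our results do not cover unbounded magnitudes, or networks whose kernel changes during training.

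\appendix

\section{Proof of Theorem~\ref{thm:main}, Part 3}

\subsection{Lemmata}

For an adapted real process $y_t$, define its drift by $\dr_t(y)=\E_t[y_{t+1}-y_t]/\delta_t$.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $\eta\in(0,1)$, $B_0\ge(8\sum_t\delta_t^2/\eta)^{1/2}$ and $B=4B_0$. Let $y_t$ be adapted, with $y_0=0$ and $|y_{t+1}-y_t|\le2\delta_t$.
\begin{enumerate}
\item The martingale $N_t=y_t-\sum_{j<t}\delta_j\dr_j(y)$ converges almost surely.
\item On an event of probability at least $1-\eta/2$, the following holds for all $t$, both for $y$ and for $-y$. If $\dr_j(y)\le0$ at every $j\le t$ with $y_j>B_0$, then $y_{t+1}\le B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E N_t^2\le4\sum_j\delta_j^2$. So $N_t$ converges, and by the Kolmogorov--Doob inequality $\sup_t|N_t|\le B_0$ with probability at least $1-\eta/2$. On this event, let $s$ be the last time not exceeding $t$ with $y_s\le B_0$. Since $2\delta_s\le B_0$, we have $y_{s+1}\le2B_0$. The drifts at times $s+1,\dots,t$ are non-positive, so $y_{t+1}\le y_{s+1}+N_{t+1}-N_{s+1}\le4B_0$. The same argument applies to $-y$.
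\end{proof}

The next construction is a convolution version of the iteration of \citet{rubio}.

\begin{lemma}[Masses]\label{lem:mass}
Let $W_1,W_2,\dots$ be positive with finite sum $W$, and let $\gamma\in(0,1)$. There are positive $m_0,m_1,\dots$ with sum $1$ such that, for all $k\ge0$,
\begin{equation}\label{mass}
\sum_{j<k}W_{k-j}m_j\le2Wm_k,\qquad m_k\le\gamma\Sigma_k,\quad\text{where }\Sigma_k=\sum_{j\ge k}m_j .
\end{equation}
\end{lemma}

\begin{proof}
Define probability vectors on $\{0,1,\dots\}$ by $\pi_0=0$, $\pi_i=W_i/W$ and $\omega_k=\gamma(1-\gamma)^k$. Put $m=\sum_{l\ge0}2^{-l-1}\pi^{*l}*\omega$. Then $m=\frac12\omega+\frac12\pi*m$, which gives positivity and the first inequality. Since $m$ is a mixture of right shifts of $\omega$, we have $m_{k+1}\ge(1-\gamma)m_k$. This gives the second.
\end{proof}

Multiplying $g$ by a positive constant and dividing the steps by it does not change the functions $f_t$. We use this freedom below, and no longer require $g(X,X)\le1$.

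\begin{lemma}[Local Geometry]\label{lem:geom}
Let $g$ be smooth and universal. After rescaling $g$, there are $X_0\in\XX$, $\zeta\in\RR^n\setminus\{0\}$, $\epsilon\in(0,1]$ and a unit vector $\psi_0\in\HH$ with the following properties. The vector $\phi_0=\phi(X_0)$ has norm $1$, and the double cone
\[
X(z,y)=X_0+\epsilon z(\zeta+y),\qquad |z|\le1,\quad y\perp\zeta,\quad |y|\le\epsilon,
\]
lies in $\XX$. Let $c=\ip{\phi_0}{\phi}$, let $\Pi$ be the orthogonal projection onto $\phi_0^\perp$, and let $\BB$ be the closed ball of radius $1/10$ around $\psi_0$. Then, on the cone,
\[
|\partial_zc|\le\tfrac12,\qquad |c-1|\le\tfrac12|z|,\qquad
\partial_z\Pi\phi\in\epsilon\BB,\qquad \Pi\phi\in\epsilon z\BB .
\]
\end{lemma}

\begin{proof}
Universality, applied to two-point measures, shows that the features of two distinct points are linearly independent. So $\phi/\|\phi\|$ is not constant on the ball where $\phi$ is $C^1$. It therefore has a nonzero derivative at some point $X_0$ of that ball, in some direction $\zeta$. Rescale $g$ so that $\|\phi(X_0)\|=1$. This derivative is then $\psi_0=\Pi\phi'(X_0)\zeta$, and we scale $\zeta$ so that $\|\psi_0\|=1$.

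Since $\partial_z\phi=\epsilon\,\phi'(X(z,y))(\zeta+y)$ and $\phi'$ is continuous, the first and third properties hold for small $\epsilon$. The other two follow by integration from $z=0$, as $\BB$ is closed and convex.
\end{proof}

Note that the inner product of any two elements of $\BB$ lies in $[3/4,5/4]$.

\subsection{Proof of Theorem}

The functions $-f_t$ are the PSO iterates for the swapped distributions and the admissible pair $\{M^D(-s),M^U(-s)\}$. This symmetry preserves \eqref{E} and exchanges the two integrals in \eqref{T}. So we may assume that $\int_0^\infty M^D<\infty$. We use the normalization of Lemma~\ref{lem:geom} and treat (a) and (b) together.

\paragraph{Step 1: constants.}
Take $B_0$ as in Lemma~\ref{lem:barrier}, with also $B_0\ge1+|T(1)|$. Put $B=4B_0$, $r_*=20B$, and
\[
a=\min_{|s|\le B+4}M^U(s),\qquad a'=\min_{B_0\le|s|\le B}|M^U(s)-M^D(s)| .
\]
Both numbers lie in $(0,1]$. For $|s|\ge B_0$, the sign of $M^U(s)-M^D(s)$ is opposite to that of $s$.

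Let $w(s)=M^U(s)+M^D(s)$ in case (a), and $w(s)=M^U(s)+M^D(s)+M^D(-s)$ in case (b). This function is integrable on $[-B,\infty)$, because $M^U\le M^D$ on $[T(1),\infty)$ and \eqref{E} holds in case (b). For $i\ge1$ put
\[
J_i=[2^{i-2}-B,\ 2^{i+2}+B],\qquad W_i=4\int_{J_i}w(s)\,ds+r_*^2\,2^{-i}.
\]
For large $i$ we have $J_i\subset[2^{i-3},2^{i+3}]$, so these intervals have bounded overlap. Hence $W=\sum_iW_i<\infty$. This is where the failure of \eqref{T} is used. Set
\[
q=\frac{a}{8(1+4W)},\qquad \gamma=\frac{a'}{4+16\Lambda+6W},
\]
and take $(m_k)$ from Lemma~\ref{lem:mass}.

\paragraph{Step 2: distributions.}
Let $z\in(0,1]$ be random, with mass $m_j$ spread uniformly over $I_j=(2^{-j-1},2^{-j}]$ for each $j\ge0$. Let $y$ be independent and uniform on its $(n-1)$-dimensional ball, with $y=0$ if $n=1$. Denote by $\nu^\pm$ the law of $X(\pm z,y)$, and by $\Delta_{X}$ the point mass at $X$. Define
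\begin{align*}
\text{(a)}\quad&\PP^U=(1-p)\Delta_{X_0}+p\,\nu^+,&&\PP^D=(1-pq)\Delta_{X_0}+pq\,\nu^+,&&p=a'/3;\\
\text{(b)}\quad&\PP^U=\nu^+,&&\PP^D=(1-q)\nu^-+q\,\nu^+,&&p=1.
\end{align*}
Let $S$ be the half cone $\{z>0\}$. In both cases $f^*=T(1/q)$ on $S$. In case (a), the only other value of $f^*$ is the finite number $T((1-p)/(1-pq))$. In case (b), both measures have Lebesgue densities, $S$ is their mutual support, and $\mu(S)\ge1/2$.

\paragraph{Step 3: shape of the surface.}
Let $b_t=f_t(X_0)=\ip{f_t}{\phi_0}$. Write $z_i^U,z_i^D$ for the signed $z$-coordinates of the samples at iteration $t$, and $M_i^U,M_i^D$ for their magnitudes in \eqref{alg}. Note that $z_i^U\ge0$. Define non-decreasing processes by $r_0=r'_0=0$ and
\begin{align*}
r_{t+1}-r_t&=\epsilon^2\delta_t\Big[\frac1{N^U}\sum_iz_i^UM_i^U+\frac1{N^D}\sum_i\max\{-z_i^D,0\}M_i^D\Big],\\
r'_{t+1}-r'_t&=\epsilon^2\delta_t\,\frac1{N^D}\sum_i\max\{z_i^D,0\}M_i^D .
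\end{align*}
By Lemma~\ref{lem:geom} and convexity, $\epsilon\Pi f_t\in r_t\BB-r'_t\BB$. The increments of $b_t$, $r_t$ and $r'_t-r_t/8$ are at most $2\delta_t$ in absolute value. Our aim is to maintain
\begin{equation}\label{inv}
|b_t|\le B,\qquad r'_t\le r_t/8+B .
\end{equation}

Until the end of Step 5, assume \eqref{inv} at time $t$ and drop the index $t$. On the cone we have $f=bc+\ip{\Pi f}{\Pi\phi}$. Therefore
\[
\tfrac{19}{32}r-\tfrac74B\ \le\ \tfrac34r-\tfrac54r'-\tfrac12B\ \le\ \partial_zf\ \le\ \tfrac54r+\tfrac12B .
\]
Put $\varrho=\max\{r,r_*\}$. It follows that
\begin{equation}\label{slope}
|\partial_zf|\le2\varrho,\qquad\text{and}\qquad \partial_zf\ge r/2\ \text{ if }r\ge r_* .
\end{equation}
Choose the integer $k$ with $2^k\le\varrho<2^{k+1}$.

On the \emph{inner region} $|z|\le2^{-k}$, \eqref{slope} gives
\begin{equation}\label{inner}
|f-b|\le4\cdot2^k|z|\le4 .
\end{equation}
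Let $Z_k=\E_{\nu^+}[z\,\mathbf 1\{z\le2^{-k}\}]$. By \eqref{mass},
\begin{equation}\label{Z}
\tfrac12m_k\le2^kZ_k\le\sum_{j\ge k}2^{k-j}m_j\le2\gamma\Sigma_k .
\end{equation}

The \emph{outer region} consists of the layers $|z|\in I_j$ with $j<k$. Put $i=k-j$ and fix $y$. We claim that
\begin{equation}\label{outer}
\text{the means of }M^U(f)\text{ and }M^D(f)\text{ over }z\in I_j\text{ are at most }2^{-i}W_i,
\end{equation}
and that in case (b) the same bound holds for $M^D(f)$ over $z\in-I_j$.

If $r<r_*$, then $2^i\le r_*$. So $2^{-i}W_i\ge1$ and there is nothing to prove. If $r\ge r_*$, then by \eqref{slope} the map $z\mapsto f$ is increasing with slope at least $2^{k-1}$, and $|z|r/2\le|f-b|\le2|z|r$. Hence it maps $I_j$ into $J_i$ and $-I_j$ into $-J_i$. As $I_j$ has length $2^{-j-1}$, a change of variables bounds each of the means by
\[
2^{j+1}\cdot2^{1-k}\int_{J_i}w(s)\,ds\le2^{-i}W_i .
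\]

\paragraph{Step 4: the tilting force dominates.}
By \eqref{inner}, $M^U(f)\ge a$ on the inner region. Thus
\begin{equation}\label{up}
\dr(r)\ge\epsilon^2p\,aZ_k .
\end{equation}
By \eqref{outer}, \eqref{mass} and \eqref{Z},
\[
\dr(r')\le\epsilon^2pq\Big[Z_k+\sum_{j<k}m_j\,2^{-j}\,2^{-(k-j)}W_{k-j}\Big]
\le\epsilon^2pq\big[Z_k+2W2^{-k}m_k\big]\le\epsilon^2pq(1+4W)Z_k .
\]
The choice of $q$ gives $\dr(r'-r/8)\le0$.

\paragraph{Step 5: the height at $X_0$ is held in place.}
We have $\dr(b)=\E_{\PP^U}[cM^U(f)]-\E_{\PP^D}[cM^D(f)]$, with $1/2\le c\le3/2$. In case (a), this differs from $M^U(b)-M^D(b)$ by at most $3p=a'$.

In case (b), $|z|$ has the same law under $\PP^U$ and $\PP^D$. On the inner region, \eqref{inner} gives, for either magnitude $M$,
\[
|cM(f)-M(b)|\le|c-1|+\Lambda|f-b|\le(1+4\Lambda)2^k|z| .
\]
By \eqref{outer} and \eqref{mass}, the outer region contributes at most $\frac32\sum_{j<k}m_jW_{k-j}\le3W\gamma\Sigma_k$ to each of the two expectations. With \eqref{Z} we get
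\[
\big|\dr(b)-\Sigma_k\big(M^U(b)-M^D(b)\big)\big|\le(4+16\Lambda+6W)\gamma\Sigma_k=a'\Sigma_k .
\]
In both cases, then, $\dr(b)\le0$ if $B_0\le b\le B$, and $\dr(b)\ge0$ if $-B\le b\le-B_0$.

\paragraph{Step 6: escape.}
Apply part 2 of Lemma~\ref{lem:barrier} to $b_t$ and to $r'_t-r_t/8$, and intersect the two events. The intersection has probability at least $1-\eta$. Condition \eqref{inv} holds at $t=0$. If it holds at all times up to $t$, then on this event Steps 4 and 5 and the lemma give it at time $t+1$. So on this event it holds forever.

Suppose that $r_t$ stays bounded on such a trajectory. Then $k$ takes finitely many values, and by \eqref{up} the drift of $r$ is bounded below by a positive constant. Since $\sum_t\delta_t=\infty$, the martingale part of $r_t$ then diverges. By part 1 of Lemma~\ref{lem:barrier} this has probability zero. Hence $r_t\to\infty$ almost surely on our event. By \eqref{slope}, for all large $t$ and every point of $S$,
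\[
f_t(X(z,y))\ge-B+zr_t/2 ,
\]
and the right side tends to infinity. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:spread}}\label{app:spread}

Take $M^U(s)=(1+|s|)^{-1/2}$ and $M^D(s)=(1+\max\{-s,0\})^{-1}$. Their ratio is $(1+s)^{1/2}$ for $s\ge0$ and $(1-s)^{-1/2}$ for $s<0$. The pair is admissible, and it satisfies \eqref{T} and \eqref{G} with $C=2$. Let $g(X_1,X_1)=g(X_2,X_2)=1$ and $g(X_1,X_2)=-1/2$. The Gram matrix is invertible, so $g$ is universal. Take $B\ge1$ as in Lemma~\ref{lem:barrier}, and put
\[
p=\frac1{16\sqrt B},\qquad \PP^U=(1-p)\Delta_{X_1}+p\,\Delta_{X_2},\qquad \PP^D=\Delta_{X_2}.
\]
Then $f^*(X_1)=\infty$ and $f^*(X_2)=T(p)$.

Write $f_t=r_t\phi(X_1)+r'_t\phi(X_2)$. The process $r_t$ is non-negative and non-decreasing, and
\[
f_t(X_2)=r'_t-\tfrac12r_t,\qquad f_t(X_1)=\tfrac34r_t-\tfrac12f_t(X_2).
\]
Suppose that $r'_t-r_t/4\le B$. Then $f_t(X_2)\le B-r_t/4$, so $r_t\le4B+4|f_t(X_2)|$. This gives $1+|f_t(X_1)|\le4B(1+|f_t(X_2)|)$, and hence $M^U(f_t(X_2))\le2\sqrt B\,M^U(f_t(X_1))$. Therefore
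\[
\dr_t(r'-r/4)\le p\,M^U(f_t(X_2))-\tfrac{1-p}4M^U(f_t(X_1))\le0 .
\]
The increments of $r'_t-r_t/4$ are at most $2\delta_t$ in absolute value. By Lemma~\ref{lem:barrier} and induction, with probability at least $1-\eta$ we have $r'_t-r_t/4\le B$ for all $t$.

Finally, $|f_t(X_1)|\le2\tau_t$, so
\[
\sum_t\delta_t\dr_t(r)\ge(1-p)\sum_t\delta_t(1+2\tau_t)^{-1/2}\ge(1-p)\int_0^\infty(1+2\tau)^{-1/2}d\tau=\infty .
\]
By part 1 of Lemma~\ref{lem:barrier}, $r_t\to\infty$ almost surely. On the event above, $f_t(X_2)\le B-r_t/4\to-\infty$. \hfill$\blacksquare$

\end{document}
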